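# RANGES OF m-ACCRETIVE OPERATORS AND DISPLACEMENT SETS OF NONEXPANSIVE MAPPINGS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Ceng and Xu [Taiwanese J. Math. 11 (2007) 661-682], the hybrid viscosity path of a nonexpansive mapping $T$ defined on all of $L^p$ converges exactly when $T$ has a fixed point. So the vectors $v$ for which the path of $T+v$ converges form the range of $I-T$. We determine the closures of such ranges, or equivalently of ranges of m-accretive operators, in real $L^p(\mu)$ with $1<p<\infty$. The problem reduces to compact convex subsets of $\mathbb R^n$, where the answer is a family of linear differential inequalities for the support function. Consequently, the same sets occur in $\ell^p_n$ and in its dual, and for $n\ge3$ the class of these sets shrinks strictly as $|1/p-1/2|$ grows. For $p\ne2$, a polytope occurs if and only if each of its edge vectors has at most two nonzero coordinates.

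*Mathematics Subject Classification*: 47H06, 47H09, 46E30, 52A20.

*Key words and phrases*: m-Accretive operator, Nonexpansive mapping, Range, Duality map, Support function, Polybasic polytope.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with normalized duality map $J$. A set-valued operator $A$ in $X$ is accretive if

$$\langle a-b,J(x-y)\rangle\ge0\quad\text{whenever } a\in Ax,\ b\in Ay. \tag{1.1}$$

It is m-accretive if, in addition, $I+rA$ is onto for every $r>0$. Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive. A basic example is $A=I-T$, where $T:X\to X$ is nonexpansive.

Ceng and Xu [3] associated with such a mapping $T$ the path

$$x_t=t(u+f(x_t))+(1-t)[Tx_t-\theta_tF(Tx_t)],\quad 0<t<1. \tag{1.2}$$

Here $u\in X$, $f$ is a contraction, $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda\ge1$, and $\theta_t\in[0,1)$ satisfies $\theta_t/t\to0$. They assumed that $X$ is uniformly smooth, or is reflexive with a weakly continuous duality map, their example being $\ell^p$. They proved that $x_t$ converges as $t\to0^+$ if $T$ has a fixed point, and is unbounded otherwise.

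Since $T$ acts on the whole space in [3], the theorem applies equally to every translate $T+v$. The translations for which the method converges form precisely the displacement set $(I-T)(X)$. This raises the following question.

*What shapes can the set of these translations have in $\ell^p$ and $L^p$?*

We answer it up to closure. Denote by $\mathcal R(X)$ the class of closures of ranges of m-accretive operators in $X$. In $L^p$, this is also the class of closures of displacement sets (Proposition 2.1).

In a Hilbert space the closure of a displacement set is convex (see Pazy [9]), and every nonempty closed convex set occurs. Reich [10] proved convexity in a class of Banach spaces that includes $L^p$. Later, Lins [8] studied when the displacement set is the whole space. The recent preprint [12] shows that in certain spaces, not including $\ell^p$, a nonexpansive mapping with locally compact displacement must be a translation.

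On the other hand, structure theorems are available for related objects. Ando [1] described the norm-one projections on $L^p$, whose kernels belong to $\mathcal R(L^p)$. Davis and Enflo [5] studied the nonexpansive retracts of $\ell^p$ by means of half-spaces that involve at most two coordinates. To our knowledge, $\mathcal R(X)$ has not been described even for $X=\ell^p_3$ with $p\ne2$.

In this paper we obtain the following results. All exponents lie in $(1,\infty)$, and $p'=p/(p-1)$.

(I) A compact convex set belongs to $\mathcal R(\ell_n^p)$ if and only if its support function satisfies the inequalities (3.2) below (Theorem 3.1). This determines $\mathcal R(L^p(\mu))$ for every measure $\mu$, unbounded sets included (Theorem 4.1).

(II) Let $|1/r-1/2|\le|1/p-1/2|$. If $C\in\mathcal R(L^p)$ meets $L^r$, then the closure of $C\cap L^r$ in $L^r$ belongs to $\mathcal R(L^r)$. In dimension at least three, no other pair of exponents has this property (Theorem 4.2). In particular,

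$$\mathcal R(\ell^p_n)=\mathcal R(\ell^{p'}_n).$$

(III) For $p\ne2$, the polytopes in $\mathcal R(\ell_n^p)$ are those whose edge vectors have at most two nonzero coordinates (Theorem 3.3). These are the polybasic polytopes, introduced in combinatorial optimization by Fujishige, Makino, Takabatake and Kashiwabara [6].

(IV) For each $q>2$, a body of the form $\{c\in[0,1]^3:c_3\le(c_1c_2)^\kappa\}$ belongs to $\mathcal R(\ell_3^p)$ exactly for $q'\le p\le q$ (Theorem 3.4).

The operators that we use to realize a given set are nonlinear and change with $p$, so the duality in (II) is not obtained by taking their adjoints. It comes from the symmetry of the Hessian of the support function.

## 2. PRELIMINARIES

From now on $X=L^p(\mu)$ is real and $1<p<\infty$. Counting measures give $\ell^p$ and $\ell^p_n$. Products, quotients and functions of vectors are taken pointwise. Put

$$j(s)=j_p(s)=|s|^{p-1}\operatorname{sign}s.$$

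Then $j:L^p\to L^{p'}$ is the duality map with gauge $t^{p-1}$. It is multiplicative and uniformly continuous on bounded sets, and it may replace $J$ in (1.1).

For a nonempty closed convex set $C$, let $P_C$ be the nearest point map and let $\sigma_C(\xi)=\sup_{c\in C}\langle c,\xi\rangle$. Define

$$A_Cx=\partial\sigma_C(jx)=\{a\in C:\langle a,jx\rangle=\sigma_C(jx)\}.$$

We shall use three lemmas.

**Lemma 2.1.** *Let $\sigma$ be a closed proper convex function on $\mathbb R^n$ whose domain has nonempty interior.*

(i) *For $\xi\in\operatorname{dom}\sigma$ we have $\partial\sigma(\xi)=\overline{\operatorname{conv}}\,S(\xi)+N(\xi)$. Here $S(\xi)$ is the set of limits of gradients at points tending to $\xi$, and $N(\xi)$ is the normal cone to the domain. If $\sigma$ is finite everywhere, those points may be taken outside any prescribed null set.*

(ii) *If $\sigma$ is finite and is the pointwise limit of finite convex functions $\sigma_k$, and all these functions are differentiable at $\xi$, then $\nabla\sigma_k(\xi)\to\nabla\sigma(\xi)$.*

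**Lemma 2.2.** *Let $C\subset X$ be closed and convex, and let $G:X\to X^*$ be monotone and continuous. Suppose that, for some $c_0\in C$, $\langle c-c_0,Gc\rangle>0$ whenever $\|c\|$ is large. Then some $a\in C$ satisfies $\langle c-a,Ga\rangle\ge0$ for all $c\in C$.*

**Lemma 2.3.** *Let $M$ be a real symmetric matrix such that*

$$\langle Mh,j_ph\rangle\ge0,\quad h\in\mathbb R^n. \tag{2.1}$$

(i) *The same inequality holds for every exponent $r$ in the closed interval with endpoints $p$ and $p'$.*

(ii) *If $r$ is interior to this interval and $\langle Mh,j_rh\rangle=0$, then $\langle Mg,g\rangle=0$ for $g=|h|^{r/2}\operatorname{sign}h$.*

For Lemma 2.1 see [11, Theorems 24.5 and 25.6] and [4, Theorem 2.5.1]. Lemma 2.2 is the Browder–Hartman–Stampacchia theorem [7, Chapter III]. Lemma 2.3 is a form of Thorin's three-lines argument [2, Section 1.1]. We prove it because we need the equality case.

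*Proof of Lemma 2.3.* Substituting $j_{p'}h$ for $h$ and using symmetry gives (2.1) for $p'$. So we may assume $p>2$. Given $z\in\mathbb C^n$, apply (2.1) to $h=\operatorname{Re}(\omega z)$ and average over $|\omega|=1$. After division by the mean of $|\operatorname{Re}\omega|^p$, this gives

$$\operatorname{Re}\sum_{i,k}M_{ik}z_k\bar z_i|z_i|^{p-2}\ge0. \tag{2.2}$$

Fix $r$ and $h$, define $g$ as in (ii), and put

$$\Phi(\zeta)=\sum_{g_ig_k\ne0}M_{ik}g_ig_k|g_i|^{\zeta}|g_k|^{-\zeta}.$$

This function is entire, even, and bounded on vertical strips. If $\operatorname{Re}\zeta=1-2/p$, then (2.2) with $z_k=g_k|g_k|^{-\zeta}$ (and $z_k=0$ when $g_k=0$) says that $\operatorname{Re}\Phi(\zeta)\ge0$. By the three-lines theorem for $e^{-\Phi}$, this holds throughout the strip $|\operatorname{Re}\zeta|\le1-2/p$. Since $\Phi(1-2/r)=\langle Mh,j_rh\rangle$, we obtain (i).

In case (ii), the harmonic function $\operatorname{Re}\Phi$ attains its minimum $0$ inside the strip. It therefore vanishes identically, and $\langle Mg,g\rangle=\Phi(0)=0$. ■

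The next proposition rests on Reich's results [10] on convexity of the range and the asymptotic behavior of resolvents. We claim no novelty for it.

**Proposition 2.1.** *For a nonempty closed set $C\subset X$, the following are equivalent.*

(a) $C\in\mathcal R(X)$.

(b) *$C=(I-T)(X)$ for some nonexpansive $T:X\to X$.*

(c) *$C$ is convex and $I-P_C$ is nonexpansive.*

(d) *$C$ is convex and $A_C$ is accretive.*

*Proof.* Assume that $C$ is the closure of the range of an m-accretive operator $A$. For $y\in X$ and $t>0$, put $y_t=tJ_{1/t}(y/t)$. Then $y-y_t\in A(y_t/t)$, so $\|y_t\|\ge d:=\operatorname{dist}(y,C)$. For $w\in Az$, accretivity gives

$$\|y_t-tz\|^p\le\langle y-w-tz,j(y_t-tz)\rangle.$$

Hence $\limsup_{t\to0}\|y_t\|\le\|y-w\|$, and therefore $\|y_t\|\to d$. Moreover, any weak cluster point $\xi$ of $j(y_t)$ satisfies $\langle y-w,\xi\rangle\ge d^p$ for all $w\in C$. Thus each $y\notin C$ is strictly separated from $C$, and $C$ is convex. By uniform convexity, the minimizing net $y-y_t$ converges to $P_Cy$. Each mapping $y\mapsto y_t$ is nonexpansive, so (c) follows.

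Taking $T=I-P_C$ shows that (c) implies (b), and (b) clearly implies (a).

Finally, for each $s>0$, we have $a\in A_Cx$ if and only if $P_C(a+sx)=a$. So (c) is equivalent to

$$\|s(x-y)\|\le\|s(x-y)+a-b\|,\quad s>0,\ a\in A_Cx,\ b\in A_Cy.$$

This is the accretivity of $A_C$. ■

**Proposition 2.2.** *The class $\mathcal R(X)$ has the following properties.*

(i) *It contains the closure of the union of any increasing net of its members. It contains the intersection of any decreasing net of its members, if that intersection is nonempty.*

(ii) *If $C\in\mathcal R(X)$ meets an order interval $B=\{c:w_1\le c\le w_2\}$, where $w_1,w_2\in X$, then $C\cap B\in\mathcal R(X)$.*

(iii) *$\mathcal R(\ell^p_n)$ is invariant under invertible diagonal matrices.*

*Proof.* (i) Let $C$ be the limit set of the net $C_\alpha$. In both cases $P_{C_\alpha}x$ is eventually bounded, and its weak cluster points lie in $C$ at distance at most $\operatorname{dist}(x,C)$ from $x$. Hence $P_{C_\alpha}x\rightharpoonup P_Cx$. Condition (c) of Proposition 2.1 passes to weak limits.

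(ii) The map $P_B$ is pointwise truncation, so $\beta(c)=c-P_Bc$ is a pointwise nondecreasing function of $c$. Fix $x\in X$ and define the monotone continuous mappings

$$G_k(c)=j(c-x+k\beta(c)),\quad k\ge1.$$

Let $c_0\in C\cap B$ be arbitrary. Wherever $\beta(c)\ne0$, the function $c-c_0$ has the sign of $\beta(c)$ and at least its modulus. Consequently,

$$\langle c-c_0,G_kc\rangle\ge\langle c-c_0,j(c-x)\rangle\ge\|c-x\|^{p-1}\bigl(\|c-x\|-\|c_0-x\|\bigr). \tag{2.3}$$

Lemma 2.2 provides $a_k\in C$ such that

$$a_k\in A_C\bigl(x-a_k-k\beta(a_k)\bigr). \tag{2.4}$$

In particular $\langle a_k-c_0,G_ka_k\rangle\le0$, so (2.3) gives $\|a_k-x\|\le\operatorname{dist}(x,C\cap B)$. By the uniform continuity of $j$ on bounded sets,

$$\|\beta(a_k)\|^p\le\langle a_k-c_0,j\beta(a_k)\rangle=k^{1-p}\langle a_k-c_0,G_ka_k\rangle+o(1)\le o(1).$$

Thus all weak cluster points of $a_k$ lie in $C\cap B$, and $a_k\rightharpoonup P_{C\cap B}x$.

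Construct $b_k$ in the same way from another point $y$, and put $z_k=(x-a_k)-(y-b_k)$. By (2.4) and the accretivity of $A_C$,

$$\int(a_k-b_k)\,j\bigl(z_k-k(\beta(a_k)-\beta(b_k))\bigr)\,d\mu\ge0.$$

Since $(a_k-b_k)(\beta(a_k)-\beta(b_k))\ge0$ pointwise, deleting the terms containing $\beta$ can only increase the integrand. Hence $\langle a_k-b_k,jz_k\rangle\ge0$, which yields $\|z_k\|\le\|x-y\|$. Passing to the weak limit shows that $I-P_{C\cap B}$ is nonexpansive.

(iii) Let $d$ have no zero coordinate. The substitution $a\mapsto da$, $x\mapsto x/j^{-1}(d)$ preserves $\langle a,jx\rangle$. It therefore carries the graph of $A_C$ onto that of $A_{dC}$ and preserves accretivity. ■

## 3. DISPLACEMENT SETS OF NONEXPANSIVE MAPPINGS IN $\ell^p_n$

Put

$$\Omega=\{\xi\in\mathbb R^n:\xi_1\cdots\xi_n\ne0\},\qquad E_p(s,t)=(s-t)(j_p(s)-j_p(t))\ge0.$$

Let $\sigma$ be convex and positively homogeneous of degree one. By Euler's identity, the symmetric matrix $M_\sigma=(\xi_i\xi_k\,\partial_i\partial_k\sigma)$ has zero row sums. Writing $w_{ik}=-\xi_i\xi_k\,\partial_i\partial_k\sigma$ for $i\ne k$, we therefore have

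$$L_h\sigma:=\langle M_\sigma h,jh\rangle=\sum_{i<k}E_p(h_i,h_k)\,w_{ik},\quad h\in\mathbb R^n.$$

Derivatives are understood as distributions when $\sigma$ is not smooth.

Suppose that $x\in\Omega$ and that $\sigma$ is $C^2$ near $\xi=jx$. For $v\in\mathbb R^n$ and $h=v/x$, the chain rule and the multiplicativity of $j$ give

$$\begin{aligned}\frac{d}{ds}\Big|_{s=0}\langle\nabla\sigma(j(x+sv)),jv\rangle&=(p-1)\sum_{i,k}\partial_i\partial_k\sigma(\xi)\,j(v_i)\,|x_k|^{p-2}v_k\\&=(p-1)L_h\sigma(\xi).\end{aligned} \tag{3.1}$$

Our first result needs no regularity of the set, and imposes no condition on the coordinate hyperplanes.

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Then $C\in\mathcal R(\ell^p_n)$ if and only if, for every $h\in\mathbb R^n$,*

$$\sum_{i<k}E_p(h_i,h_k)\,\xi_i\xi_k\,\partial_i\partial_k\sigma_C\le0\quad\text{on }\Omega \tag{3.2}$$

*in the sense of distributions.*

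*Proof.* Write $\sigma=\sigma_C$. Let $\rho_\varepsilon$ be a smooth probability density on $\mathbb R^n$ supported in the ball of radius $\varepsilon$ about $0$, and put

$$\sigma_\varepsilon(\xi)=\int\sigma(e^\tau\xi)\rho_\varepsilon(\tau)\,d\tau,\qquad e^\tau\xi=(e^{\tau_1}\xi_1,\dots,e^{\tau_n}\xi_n).$$

These functions are convex and positively homogeneous, and they tend to $\sigma$ locally uniformly. On each open orthant use the coordinates $\log|\xi_i|$. In these coordinates $\sigma_\varepsilon$ is an ordinary mollification and $L_h$ has constant coefficients. Hence $\sigma_\varepsilon$ is smooth on $\Omega$, and (3.2) for all $h$ is equivalent to

$$L_h\sigma_\varepsilon(\xi)\ge0,\quad h\in\mathbb R^n,\ \xi\in\Omega,\ \varepsilon>0. \tag{3.3}$$

Assume first that $A_C$ is accretive, and let $x,y\in\Omega$. For almost every $\tau$, the function $\sigma$ is differentiable at $e^\tau jx$ and $e^\tau jy$. Accretivity at the points $e^{\tau/(p-1)}x$ and $e^{\tau/(p-1)}y$ gives

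$$\langle e^\tau\nabla\sigma(e^\tau jy)-e^\tau\nabla\sigma(e^\tau jx),j(y-x)\rangle\ge0.$$

Integrating against $\rho_\varepsilon$, we obtain

$$\langle\nabla\sigma_\varepsilon(jy)-\nabla\sigma_\varepsilon(jx),j(y-x)\rangle\ge0,\quad x,y\in\Omega. \tag{3.4}$$

Taking $y=x+sv$ with $s\to0^+$ and using (3.1), we get (3.3).

Next assume (3.3). We show that (3.4) holds. By continuity it suffices to treat pairs with $x_iy_k\ne x_ky_i$ for all $i\ne k$. Then no point of the segment $[x,y]$ has two zero coordinates. Put

$$v=y-x,\qquad \xi(s)=j(x+sv),\qquad \gamma(s)=\langle\nabla\sigma_\varepsilon(\xi(s)),jv\rangle.$$

The function $\gamma$ is defined on $[0,1]$ except at finitely many points. By (3.1), it is nondecreasing between them.

Let $s_0$ be an exceptional point, and let $i$ be the only index with $\xi_i(s_0)=0$. On the whole set $\{\xi_k\ne0\}$ we have

$$\xi_k\,\partial_k\sigma_\varepsilon(\xi)=-\int\sigma(e^\tau\xi)\,\partial_k\rho_\varepsilon(\tau)\,d\tau,$$

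and the right side is Lipschitz on $\mathbb R^n$. Thus, for $k\ne i$, the derivative $\partial_k\sigma_\varepsilon$ is Lipschitz near $\xi(s_0)$. In particular, the terms of $\gamma$ with index $k\ne i$ are continuous at $s_0$.

It also follows that $\partial_k\partial_i\sigma_\varepsilon$ is bounded on $\Omega$ near $\xi(s_0)$ for $k\ne i$. So in the remaining term $j(v_i)\,\partial_i\sigma_\varepsilon(\xi(s))$ we may freeze the coordinates $k\ne i$ at their values for $s=s_0$, with an error that tends to zero as $s\to s_0$. The frozen term is nondecreasing in $s$, because $\sigma_\varepsilon$ is convex and $\xi_i(s)$ moves in the direction of $v_i$. Therefore

$$\liminf_{\eta\to0^+}\,[\gamma(s_0+\eta)-\gamma(s_0-\eta)]\ge0.$$

Hence $\gamma(1)\ge\gamma(0)$, which is (3.4).

By Lemma 2.1(ii), (3.4) holds with $\sigma$ in place of $\sigma_\varepsilon$ whenever $jx,jy\in\Omega$ are points of differentiability of $\sigma$. The inequality survives limits and is affine in each of the two gradients. Since the complement of $\Omega$ is null, Lemma 2.1(i) extends it to all $x,y\in\mathbb R^n$ and all subgradients. Thus $A_C$ is accretive. ■

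For a nonempty compact convex set $C\subset\mathbb R^n$, define

$$\Lambda(C)=\{p\in(1,\infty):C\in\mathcal R(\ell_n^p)\}.$$

**Theorem 3.2.** *Either $\Lambda(C)=[q',q]$ for some $q\in[2,\infty)$, or $\Lambda(C)=(1,\infty)$. The second case occurs if and only if*

$$\xi_i\xi_k\,\partial_i\partial_k\sigma_C\le0\quad\text{on }\Omega\text{ for all }i\ne k. \tag{3.5}$$

*Proof.* By (3.3), $p\in\Lambda(C)$ if and only if all the symmetric matrices $M_{\sigma_\varepsilon}(\xi)$ satisfy (2.1). These matrices do not depend on $p$. Hence $\Lambda(C)$ is closed in $(1,\infty)$, and it contains $2$ by convexity of $\sigma_\varepsilon$. By Lemma 2.3(i), if it contains $p$, it contains the closed interval between $p$ and $p'$. This proves the first assertion.

Clearly (3.5) implies (3.2) for all $p$. Conversely, assume (3.3) for all $p$, and let $w_{ik}$ be the coefficients associated with $\sigma_\varepsilon$ at a point of $\Omega$. Take $h_i=1$ and $|h_k|<1$ for $k\ne i$. Letting $p\to\infty$ gives

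$$\sum_{k\ne i}w_{ik}(1-h_k)\ge0.$$

The numbers $1-h_k\in(0,2)$ are arbitrary, so every $w_{ik}$ is nonnegative. Now let $\varepsilon\to0$. ■

Condition (3.5) says that $\sigma_C$ is submodular on each orthant, once that orthant is reflected onto the positive one. For polyhedra this condition appears in [6]. It always holds when $n\le2$: for $n=2$ we have $w_{12}=\xi_1^2\partial_1^2\sigma_C\ge0$.

We next apply the criterion to two familiar families. An edge vector of a polytope is the difference of the endpoints of an edge.

**Theorem 3.3.** *Let $p\ne2$.*

(I) *A polytope belongs to $\mathcal R(\ell_n^p)$ if and only if each of its edge vectors has at most two nonzero coordinates.*

(II) *Let $n\ge3$ and let $S$ be symmetric and positive definite. The ellipsoid with support function $\langle S\xi,\xi\rangle^{1/2}$ belongs to $\mathcal R(\ell_n^p)$ if and only if $S$ is diagonal.*

*Proof.* (I) The support function is piecewise linear. The normal cone $N$ of an edge with edge vector $u$ has nonempty interior in $u^\perp$, and the gradient jumps by $\pm u$ across $N$. Thus the distributional Hessian is the sum, over the edges, of $(u\otimes u)/\|u\|_2$ times surface measure on $N$. Distinct cones overlap in sets of surface measure zero. So (3.2) is equivalent to

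$$\langle m,h\rangle\langle m,jh\rangle\ge0,\quad h\in\mathbb R^n, \tag{3.6}$$

for every edge and every $m=\xi u$ with $\xi\in N\cap\Omega$. Note that $\sum_im_i=0$ and that $m$ has the same support as $u$.

If this support has one element, then $N\cap\Omega$ is empty. If it is $\{i,k\}$, the left side of (3.6) equals $m_i^2E_p(h_i,h_k)\ge0$.

Suppose that the support has at least three elements. Then $N\cap\Omega\ne\emptyset$. If (3.6) held, approaching $m^\perp$ from both sides would give $\langle m,jh\rangle=0$ for all $h\in m^\perp$. Let $i,k,l$ be distinct indices in the support. The vector $h=e_i/m_i-e_k/m_k$ gives $|m_i|^{2-p}=|m_k|^{2-p}$, so all nonzero coordinates of $m$ have the same modulus. The vector $h=e_i/m_i+e_k/m_k-2e_l/m_l$ then gives $2=2^{p-1}$, a contradiction.

(II) Off the origin,

$$\sigma^3\,\partial_i\partial_k\sigma=S_{ik}\sigma^2-(S\xi)_i(S\xi)_k.$$

If $S$ is diagonal, then (3.5) holds.

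For the converse we may assume $p>2$, by Theorem 3.2. The sum in the first line of (3.1) is nonnegative for $x\in\Omega$, and hence by continuity for all $x\ne0$. Choose $x_i=0$, $x_k\ne0$ and $v=e_i+te_k$. Then

$$t\bigl(\partial_i\partial_k\sigma(\xi)+j(t)\,\partial_k^2\sigma(\xi)\bigr)\ge0,\quad t\in\mathbb R.$$

So $\partial_i\partial_k\sigma(\xi)=0$, and by continuity this holds for all $\xi\ne0$ with $\xi_i=0$. Since $n\ge3$, some such $\xi$ also satisfies $(S\xi)_i=0$. Hence $S_{ik}=0$. ■

Thus polytopes cannot distinguish between two exponents different from $2$. We now show that curved bodies can. Define

$$\kappa_p=\inf_{h\in\mathbb R^3,\ h_1\ne h_2}\frac{E_p(h_1,h_3)+E_p(h_2,h_3)}{E_p(h_1,h_2)} \tag{3.7}$$

and

$$D_\kappa=\{c\in[0,1]^3:c_3\le(c_1c_2)^\kappa\},\quad 0<\kappa<\tfrac12.$$

**Theorem 3.4.** *The following statements hold.*

(I) *$D_\kappa\in\mathcal R(\ell_3^p)$ if and only if $\kappa\le\kappa_p$.*

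(II) *$\kappa_2=1/2$, and $p\mapsto\kappa_p$ is positive and strictly decreasing on $[2,\infty)$.*

(III) *$\Lambda(D_{\kappa_q})=[q',q]$ for every $q>2$.*

*Proof.* (I) Consider the closed convex set and the open orthant

$$C=\{c:c_1,c_2\ge0,\ c_3\le(c_1c_2)^\kappa\},\qquad U=\{\xi:\xi_1,\xi_2<0<\xi_3\}.$$

The function $\sigma=\sigma_C$ is infinite outside $\overline U$. On $U$, the arithmetic-geometric mean inequality gives

$$\sigma(\xi)=\max_{m\ge0}\bigl(\xi_3m^{2\kappa}-2m\sqrt{\xi_1\xi_2}\bigr)=K\,\xi_3^{1+2\alpha}(\xi_1\xi_2)^{-\alpha},$$

where $\alpha=\kappa/(1-2\kappa)$ and $K>0$ is a constant. Hence $w_{13}=w_{23}=\alpha(1+2\alpha)\sigma$ and $w_{12}=-\alpha^2\sigma$. Since $\alpha/(1+2\alpha)=\kappa$, we have on $U$

$$L_h\sigma=\alpha(1+2\alpha)\,\sigma\,\bigl[E_p(h_1,h_3)+E_p(h_2,h_3)-\kappa E_p(h_1,h_2)\bigr]. \tag{3.8}$$

Suppose that $\kappa\le\kappa_p$. The set $U$ is convex and $j(U)=U$. Integrating (3.1) along segments shows that $\nabla\sigma\circ j$ is accretive on $U$. The inequality persists for limits of gradients and their closed convex hulls.

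It remains to treat the normal cones in Lemma 2.1(i). Let $x,y\in\overline U$, and let $\nu$ be normal to $\overline U$ at $jx$. If $\nu_i\ne0$, then $x_i=0$ and $\nu_iy_i\le0$. Thus $\langle\nu,j(x-y)\rangle\ge0$, and the same argument applies with $x$ and $y$ interchanged. So $A_C$ is accretive. By Proposition 2.2(ii), $D_\kappa=C\cap[0,1]^3$ belongs to $\mathcal R(\ell_3^p)$.

Conversely, the point $(1/2,1/2,4^{-\kappa})$ is interior to the cube and equals $\nabla\sigma(\xi^0)$ for some $\xi^0\in U$. For $\xi$ near $\xi^0$, the maximizer $\nabla\sigma(\xi)$ stays in the cube, so $\sigma_{D_\kappa}=\sigma$ there. If $D_\kappa\in\mathcal R(\ell^p_3)$, then Theorem 3.1 and (3.8) give $\kappa\le\kappa_p$.

(II) The equality $\kappa_2=1/2$ is elementary. Let $p>2$. At $h=(1,0,b)$ with $0<b<1$, the quotient in (3.7) is $1-b-b^{p-1}+2b^p$. At $b=1/2$ this has value $1/2$ and derivative $2^{2-p}-1\ne0$. Hence $\kappa_p<1/2$.

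We claim that the infimum is attained. The quotient is invariant under scaling, so we may take a minimizing sequence that converges to some $h\ne0$. If $h=(t,t,t)$, then along the sequence each $E_p(h_i,h_k)$ equals

$$\bigl((p-1)|t|^{p-2}+o(1)\bigr)(h_i-h_k)^2.$$

This would force $\kappa_p\ge1/2$. So $h$ is not constant, and the numerator in (3.7) is positive at $h$. Since the quotients are bounded, the denominator is positive too. Thus $h$ is a minimizer and $\kappa_p>0$.

Now let $2<r<p$. Let $M$ be the symmetric matrix with zero row sums such that $M_{13}=M_{23}=-1$ and $M_{12}=\kappa_p$. It satisfies (2.1), so Lemma 2.3(i) gives $\kappa_r\ge\kappa_p$. If equality held, a minimizer $h$ for $\kappa_r$ would satisfy $\langle Mh,j_rh\rangle=0$. Lemma 2.3(ii) would then give a vector $g$ with $g_1\ne g_2$ and

$$(g_1-g_3)^2+(g_2-g_3)^2=\kappa_p(g_1-g_2)^2.$$

This contradicts $\kappa_p<\kappa_2$.

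(III) By (I) and (II), $\Lambda(D_{\kappa_q})\cap[2,\infty)=[2,q]$. Now apply Theorem 3.2. ■

**Corollary 3.1.** *Let $n\ge3$. Every interval $[q',q]$ with $q\ge2$ equals $\Lambda(C)$ for some compact convex $C\subset\mathbb R^n$. For $p\ne2$, some compact member of $\mathcal R(\ell_n^p)$ is not a Hausdorff limit of polytopes in $\mathcal R(\ell_n^p)$.*

*Proof.* By Theorem 3.1, adding zero coordinates does not change $\Lambda$. For $q>2$ use $D_{\kappa_q}$. For $q=2$ use the segment from $0$ to $(1,1,1)$ and Theorem 3.3.

If $p\ne2$, the polytopes in $\mathcal R(\ell_n^p)$ satisfy (3.2) for every exponent, and so do their Hausdorff limits. A set with $\Lambda(C)=[q',q]$, where $q=\max\{p,p'\}$, is therefore not such a limit. ■

## 4. RANGES OF m-ACCRETIVE OPERATORS IN $L^p$

In this section $\mu$ is an arbitrary measure. Let $\mathcal E=(B_1,\dots,B_n)$ be a finite family of disjoint sets of finite positive measure, and put

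$$\pi_{\mathcal E}x=\Bigl(\int_{B_1}x\,d\mu,\dots,\int_{B_n}x\,d\mu\Bigr).$$

This formula does not involve $p$.

**Lemma 4.1.** *If $C\in\mathcal R(L^p)$, then $\overline{\pi_{\mathcal E}C}\in\mathcal R(\ell_n^p)$. If $D\in\mathcal R(\ell_n^p)$, then $\pi_{\mathcal E}^{-1}(D)\in\mathcal R(L^p)$.*

*Proof.* Let $Y=Y_{\mathcal E}$ be the span of the indicators of the sets $B_i$, and let $Q$ be the averaging projection onto $Y$, which has norm one. The natural isometry of $Y$ onto $\ell_n^p$ turns $Q$ into $\pi_{\mathcal E}$ followed by an invertible diagonal matrix. By Proposition 2.2(iii), we may work with $Q$ and $Y$.

The mapping $Q(I-P_C)|_Y$ is nonexpansive, so $C_0=\overline{QP_C(Y)}$ belongs to $\mathcal R(Y)$. In particular, $C_0$ is a closed convex subset of $\overline{QC}$. For a unit vector $y\in Y$ and $c\in C$, we have as $s\to\infty$

$$s-\langle P_C(sy),jy\rangle\le\|sy-P_C(sy)\|\le\|sy-c\|=s-\langle c,jy\rangle+o(1).$$

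Since $Q^*jy=jy$, it follows that $\sigma_{C_0}(jy)\ge\langle Qc,jy\rangle$. Every norm-one functional on $Y$ is of the form $jy$, so $C_0=\overline{QC}$.

For $D\in\mathcal R(Y)$, the mapping $T=(I_Y-P_D)Q$ is nonexpansive on $L^p$, and

$$x-Tx=(x-Qx)+P_DQx.$$

Its displacement set is $\ker Q+D=Q^{-1}(D)$. ■

We can now describe $\mathcal R(L^p)$.

**Theorem 4.1.** *Let $C\subset L^p(\mu)$ be nonempty, closed and convex.*

(I) *If $C$ is bounded, then $C\in\mathcal R(L^p)$ if and only if every set $\pi_{\mathcal E}C$ satisfies the criterion (3.2). In $\ell^p$ it suffices to test the projections onto the first $n$ coordinates, for all $n\ge1$.*

(II) *In general, $C\in\mathcal R(L^p)$ if and only if each nonempty set*

$$C_w=\{c\in C:|c|\le w\},\quad 0\le w\in L^p,$$

*satisfies the condition in (I).*

*Proof.* (I) The set $C$ is weakly compact, so $\pi_{\mathcal E}C$ is compact. Necessity follows from Lemma 4.1 and Theorem 3.1.

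Conversely, the same two results show that the sets $C^{\mathcal E}=\pi_{\mathcal E}^{-1}(\pi_{\mathcal E}C)$ belong to $\mathcal R(L^p)$. They contain $C$, and they form a decreasing net when the families are ordered by inclusion of the spaces $Y_{\mathcal E}$. A point outside $C$ is strictly separated from $C$ by an element of $L^{p'}$. Since $C$ is bounded, that element can be chosen simple. Hence $\bigcap_{\mathcal E}C^{\mathcal E}=C$, and Proposition 2.2(i) applies. In $\ell^p$, the families $(\{1\},\dots,\{n\})$ are cofinal.

(II) Necessity follows from Proposition 2.2(ii). The nonempty sets $C_w$ form an increasing net with union $C$, so Proposition 2.2(i) gives sufficiency. ■

**Theorem 4.2.** *Let $1<p,r<\infty$, and consider the following statements.*

(a) $|1/r-1/2|\le|1/p-1/2|$.

(b) *Whenever $C\in\mathcal R(L^p(\mu))$ meets $L^r(\mu)$, the closure of $C\cap L^r(\mu)$ in $L^r(\mu)$ belongs to $\mathcal R(L^r(\mu))$.*

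*Then (a) implies (b), and the two are equivalent if $\dim L^p(\mu)\ge3$. In particular, $\mathcal R(\ell_n^p)=\mathcal R(\ell_n^{p'})$ for all $n$. For $n\ge3$, the inclusion $\mathcal R(\ell_n^p)\subset\mathcal R(\ell_n^r)$ holds if and only if (a) does.*

*Proof.* Assume (a), which means that $r$ lies between $p$ and $p'$. Let $C$ be as in (b), and fix $c_0\in C\cap L^r$. For $w\in L^p\cap L^r$ with $w\ge|c_0|$, the set $C_w$ is nonempty, convex and bounded in both spaces. It is closed in $L^r$, because an $L^r$-convergent sequence in $C_w$ has a subsequence that converges almost everywhere, and hence in $L^p$ by dominated convergence.

By Theorem 4.1, $p\in\Lambda(\pi_{\mathcal E}C_w)$ for every $\mathcal E$. Theorem 3.2 gives $r\in\Lambda(\pi_{\mathcal E}C_w)$, so $C_w\in\mathcal R(L^r)$ by Theorem 4.1(I). These sets form an increasing net with union $C\cap L^r$. Proposition 2.2(i) now gives (b).

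Next suppose that (a) fails and that $\dim L^p(\mu)\ge3$. Then there is a family $\mathcal E$ consisting of three sets. By Corollary 3.1, there is a compact set

$$D\in\mathcal R(\ell_3^p)\setminus\mathcal R(\ell_3^r).$$

By Lemma 4.1, $C=\{x\in L^p:\pi_{\mathcal E}x\in D\}$ belongs to $\mathcal R(L^p)$. Let $C'$ be the closure of $C\cap L^r$ in $L^r$. The map $\pi_{\mathcal E}$ is continuous on $L^r$ and sends $C\cap Y_{\mathcal E}$ onto $D$. Hence $\pi_{\mathcal E}C'=D$, and Lemma 4.1 shows that $C'\notin\mathcal R(L^r)$. Thus (b) fails. ■

Finally, we return to the path (1.2). For any nonexpansive $T$ on $L^p$, the closure of the set of vectors $v$ for which the path of $T+v$ converges is convex and satisfies the conditions of Theorem 4.1. Conversely, if a nonempty closed convex set $C$ satisfies them, then $T=I-P_C$ is nonexpansive, and by [3, Theorem 3.2] the path of $T+v$ converges exactly when $v\in C$.
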